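# The Approximation Threshold of the Capacitated b-Edge Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Berger, Fukunaga, Nagamochi and Parekh approximated the minimum cost capacitated $b$-edge dominating set problem within $8/3$. We show that a polynomial time algorithm with a smaller constant factor exists if and only if vertex cover has one with a constant factor smaller than 2. One direction yields a randomized $(8/3-\Omega(1/\sqrt{\log n}))$-approximation algorithm on $n$-vertex graphs, for arbitrary costs, demands and capacities. The other, combined with a recent preprint on the hardness of vertex cover, rules out every constant factor below $8/3$ unless P = NP. For instances without capacities whose nonzero demands are at least $\beta$, we give a $(1+2/\beta)$-approximation algorithm. The previous factors for such instances were at least 2 for every $\beta$.

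**Keywords** edge dominating set, vertex cover, approximation algorithm, hardness of approximation

## 1 Introduction

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices. An edge *dominates* itself and all edges with which it shares an end. In the *capacitated $b$-edge dominating set* ($(b,c)$-EDS) problem, each edge $e$ has an integer demand $b(e)\ge0$, an integer capacity $c(e)\ge0$ and a rational cost $w(e)\ge0$. The task is to buy at most $c(e)$ copies of each edge $e$, as cheaply as possible, so that each $e$ is dominated at least $b(e)$ times. The case without capacities is the *$b$-EDS problem*, and its special case $b\equiv1$ is the ordinary EDS problem.

Carr et al. [4] approximated weighted EDS within $2.1$ by rounding a linear program to an edge cover. They also showed that the problem is at least as hard to approximate as vertex cover. Fujito and Nagamochi [6] and Parekh [15] lowered the factor to 2. For general demands, the factor 2 is known when costs are uniform and there are no capacities [2].

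With general costs, Fukunaga and Nagamochi [7] obtained $8/3$ for the $b$-EDS problem, and Berger et al. [1] obtained $8/3$ for the $(b,c)$-EDS problem. Without capacities, and with nonzero demands at least $\beta$, the guarantee of [1] is
$$2\left(1+\frac1{2\lfloor3\beta/2\rfloor+1}\right).$$
It improves to 2 for bipartite graphs and for uniform demands $\beta\ge2$. Theorem 7 of [1] shows that adding vertex cover inequalities to the natural relaxation cannot bring its integrality gap below $8/3$, unless the gap for vertex cover can be brought below 2. That theorem concerns one family of relaxations. To our knowledge, the bounds for general algorithms have remained $8/3$ from above and the vertex cover bound 2 from below.

In this paper we close this gap, and we improve both the algorithms and the hardness theorem of [1].

*General instances.* A $(2-\varepsilon)$-approximation for vertex cover gives an $(8/3-\varepsilon/32)$-approximation for the $(b,c)$-EDS problem (Theorem 1). With the algorithm of Karakostas [10], this gives a randomized algorithm with factor $8/3-\Omega(1/\sqrt{\log n})$.

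*Large demands.* The $b$-EDS problem with nonzero demands at least $\beta$ can be approximated within $1+2/\beta$ (Theorem 2). This beats the displayed bound for every $\beta\ge2$, and it beats the two special cases for every $\beta\ge3$.

*Hardness.* Any $(8/3-\varepsilon)$-approximation for the $b$-EDS problem, even with demands in $\{0,1\}$ and costs in $\{1,2\}$, gives a $(2-3\varepsilon/10)$-approximation for vertex cover (Theorem 3). Khot and Regev [11] ruled out such an approximation under the Unique Games Conjecture, and a recent preprint of OpenAI [14] rules it out unless P = NP. By the latter result, the threshold of the $(b,c)$-EDS problem is exactly $8/3$, and the threshold for large demands without capacities is $1+\Theta(1/\beta)$. Theorems 1–3 themselves do not depend on [11] or [14].

Several ingredients come from earlier work. Saturating edges and then computing an edge cover is the scheme of [1], which builds on [4]. The triangles in our reduction also come from [1]. Alternating between rounding and cutting follows Carr et al. [3], and the use of an approximation algorithm for separation follows Carr and Vempala [5]. Scaling a fractional solution and rounding it with a constant additive loss has been used for edge connectivity [9,12]. Our hardness proof uses a lemma of Zhu [19] on graph products; see also Tóth [18].

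Sections 2 and 3 fix notation and recall two polytopes. Section 4 treats general instances, Section 5 treats large demands, and Section 6 contains the hardness result. Section 7 draws consequences for related problems.

## 2 Preliminaries

For a vector $x$ and a set $F$ of its indices, $x(F)$ is the sum of the entries indexed by $F$. We write $\delta(v)$ for the set of edges at a vertex $v$, and we put $\delta(uv)=\delta(u)\cup\delta(v)$ for an edge $uv$. Thus
$$x(\delta(uv))=x(\delta(u))+x(\delta(v))-x(uv).\tag{1}$$
For $U\subseteq V$, let $E[U]$ and $\delta(U)$ be the sets of edges with two ends and with exactly one end in $U$, respectively. Let $T(U)=E[U]\cup\delta(U)$.

The optimal cost of an instance is denoted by OPT. An infinite capacity can always be replaced by $\max_e b(e)$. An instance with finite capacities is feasible exactly when $c$ itself is a solution, and we consider only feasible instances. The vertex cover problem always means the unweighted one.

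We use the following consequences of the ellipsoid method [8, Chapter 6], for rational polytopes described by inequalities of polynomial encoding length. Optimization and separation are polynomially equivalent. Given a separation oracle, one can in polynomial time find a point of the polytope or conclude that it is empty. One can also write any given rational point of it as a convex combination of vertices.

## 3 LP relaxations for the (b, c)-EDS problem and the (d, c)-edge cover problem

As in [1], let $\mathrm{EDS}(G,b,c)$ consist of the vectors $x\in\mathbb R^E$ with

- (a) $0\le x(e)\le c(e)$ for all $e\in E$,
- (b) $x(\delta(e))\ge b(e)$ for all $e\in E$.

Its integer points are the $(b,c)$-EDSs.

For $d\in\mathbb Z_+^V$, a *$(d,c)$-edge cover* is an integer vector $z$ satisfying (c) and (d) below. Call $(U,F)$ an *odd pair* if $U\subseteq V$, $F\subseteq\delta(U)$ and $d(U)-c(F)$ is odd. A minimum cost $(d,c)$-edge cover can be found in polynomial time, and the convex hull $\mathrm{EC}(G,d,c)$ of all $(d,c)$-edge covers is described by the following system [17, Chapter 34]:

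- (c) $0\le z(e)\le c(e)$ for all $e\in E$,
- (d) $z(\delta(v))\ge d(v)$ for all $v\in V$,
- (e) $z(T(U)\setminus F)\ge (d(U)-c(F)+1)/2$ for all odd pairs $(U,F)$.

Since $2z(T(U))=\sum_{v\in U}z(\delta(v))+z(\delta(U))$, inequality (e) says that the quantity
$$s(U,F)=\sum_{v\in U}\bigl(z(\delta(v))-d(v)\bigr)+z(\delta(U)\setminus F)+\sum_{e\in F}\bigl(c(e)-z(e)\bigr)\tag{2}$$
is at least 1. Under (c) and (d), every term of (2) is nonnegative.

**Lemma 1** *Let $z$ satisfy (c) and (d), and let $(U,F)$ be an odd pair. If at most two vertices of $U$ have positive demand, then $z$ satisfies (e) for $(U,F)$.*

*Proof* Let $d'$ equal $d$ on $U$ and 0 elsewhere. Apart from the bounds (c), the system (c), (d) for $d'$ needs at most two rows. A 0/1 matrix with two rows is totally unimodular, so $z\in\mathrm{EC}(G,d',c)$. Inequality (e) for $(U,F)$ is the same for $d$ and $d'$. □

## 4 An approximation algorithm for the (b, c)-EDS problem

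Our algorithm scales a fractional solution by a factor close to $5/2$. The only obstacles to rounding the scaled vector are certain disjoint triangles, which need a larger factor. A vertex cover computation selects triangles in which one vertex may stay uncovered, and these triangles no longer need the larger factor. If the resulting saving is too small, we obtain a cutting plane.

Fix a rational $\varepsilon\in(0,1]$. Let $\mathcal A$ be an algorithm that approximates vertex cover within $2-\varepsilon$ on graphs with at most $4n^2/\varepsilon$ vertices. Put
$$\theta=\frac12-\frac{\varepsilon}{120},\qquad \lambda=\frac5{4\theta},\qquad \rho=\frac83-\frac{\varepsilon}{32}.$$
We have $\lambda=\frac{150}{60-\varepsilon}\le\frac52+\frac{5\varepsilon}{118}$ and $\frac4{3(1-\theta)}=\frac{160}{60+\varepsilon}\le\frac83-\frac{8\varepsilon}{183}$. It follows that
$$\lambda+\frac{2-0.9\varepsilon}{12}\le\rho\qquad\text{and}\qquad\frac4{3(1-\theta)}\le\rho.\tag{3}$$

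Let $x\in\mathrm{EDS}(G,b,c)$. Let $E_s=\{e\in E\mid\lambda x(e)\ge c(e)\}$ and $G'=(V,E\setminus E_s)$. We write $\delta'$ and $T'$ for $\delta$ and $T$ taken in $G'$. Every edge of $G'$ has capacity at least 1. Define
$$y(v)=x(\delta'(v)),\qquad b'(e)=b(e)-c(\delta(e)\cap E_s).$$
By (a) and (b), every $x'\in\mathrm{EDS}(G,b,c)$ satisfies
$$x'(\delta'(u))+x'(\delta'(v))\ge b'(uv)\qquad\text{for all }uv\in E.\tag{4}$$

Call a set $U$ of three vertices *light* if $y(v)\ge\theta$ for all $v\in U$ and $x(T'(U))<2/\lambda=8\theta/5$. For each light set $U$, fix a vertex $r_U\in U$ with the smallest value of $y$.

**Lemma 2** *The light sets are pairwise disjoint. Each light set $U$ induces a triangle in $G'$, and it satisfies $y(r_U)<16\theta/15$ and $x(e)<3\theta/5$ for all $e\in E[U]$.*

*Proof* From $y(U)+x(\delta'(U))=2x(T'(U))<16\theta/5$, we get $y(r_U)<16\theta/15$ and $x(\delta'(U))<\theta/5$. Write $U=\{u,v,r\}$ in any order. Then
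$$x(\delta'(u)\cap\delta'(v))\ge y(u)+y(v)-x(T'(U))>2\theta/5.$$
Hence $uv$ is an edge of $G'$ and $x(uv)>2\theta/5$. Also $x(uv)\le x(T'(U))-y(r)<3\theta/5$. If a different light set met $U$, one of its edges would lie in $\delta'(U)$, which contradicts $x(\delta'(U))<\theta/5$. □

For each light set $U$, define
$$\mu_U=\frac4{3y(r_U)},\qquad W(U)=\sum_{e\in E[U]}w(e)x(e),\qquad p(r_U)=(\mu_U-\lambda)W(U).$$
Lemma 2 gives $\lambda<\mu_U\le4/(3\theta)$. Let $R$ be the set of those vertices $r_U$ with $y(r_U)\le1-\theta$. Let $H$ be the graph on $R$ formed by the edges $uv\in E[R]$ with $b'(uv)\ge1$. Finally, put $M=\lceil10n/\varepsilon\rceil$.

---

**Algorithm 1** ROUND($\varepsilon$)

**Input:** An instance $(G,b,c,w)$ and a rational vector $x\in\mathrm{EDS}(G,b,c)$.

**Output:** A $(b,c)$-EDS, or an inequality violated by $x$.

**Step 1:** Compute $E_s$, $y$, $R$, $H$ and $p$. If $p(R)=0$, set $S:=R$ and go to Step 4.

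**Step 2:** Let $P:=\max_{v\in R}p(v)$ and $q(v):=\lfloor Mp(v)/P\rfloor+1$ for $v\in R$. Replace each vertex $v$ of $H$ by $q(v)$ copies, and join all copies of adjacent vertices. Run $\mathcal A$ on this graph. Let $S$ be the set of vertices of $H$ all of whose copies are selected.

**Step 3:** If $x'=x$ violates
$$\sum_{v\in R}q(v)\,x'(\delta'(v))\ge\left\lceil\frac{q(S)}{2-\varepsilon}\right\rceil,\tag{5}$$
output (5) and stop.

**Step 4:** Set $d(v):=0$ for $v\in R\setminus S$, and $d(v):=\lfloor y(v)/\theta\rfloor$ for all other $v\in V$. Output the vector $\bar x$ that equals $c$ on $E_s$ and equals a minimum cost $(d,c)$-edge cover of $G'$ elsewhere.

---

The graph in Step 2 has at most $(n/3)(M+1)\le4n^2/\varepsilon$ vertices, so $\mathcal A$ applies to it. In both Step 1 and Step 2, the set $S$ is a vertex cover of $H$.

**Lemma 3** *Define $z$ on the edges of $G'$ as follows. Let $z(e)=\mu_Ux(e)$ if $e\in E[U]$ for a light set $U$ with $r_U\notin R\setminus S$, and let $z(e)=\lambda x(e)$ otherwise. Then $z\in\mathrm{EC}(G',d,c)$.*

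*Proof* For an edge of the first kind, $z(e)<\frac4{3\theta}\cdot\frac{3\theta}5<1\le c(e)$. For the other edges, $z(e)<c(e)$ by the definition of $E_s$. This proves (c). Since $z\ge\lambda x$ on $G'$, we have $z(\delta'(v))\ge\lambda y(v)\ge\frac54d(v)$, which proves (d).

Let $(U,F)$ be an odd pair in $G'$. The last inequality and (2) give $s(U,F)\ge d(U)/4$, so we may assume $d(U)\le3$. By Lemma 1, we may further assume that the vertices of positive demand in $U$ form a set $U_0$ of three vertices, each of demand 1. Then $c(F)$ is even.

If $c(F)\ge4$, the right side of (e) is at most 0.

If $c(F)=2$, then $F$ has at most two edges, each with only one end in $U$. Some $v\in U_0$ therefore meets no edge of $F$. Hence $z(T'(U)\setminus F)\ge z(\delta'(v))\ge1$, which is (e).

If $c(F)=0$, then $F=\emptyset$, and it suffices to show $z(T'(U_0))\ge2$. All vertices $v\in U_0$ have $y(v)\ge\theta$. So if $U_0$ is not light, then $z(T'(U_0))\ge\lambda x(T'(U_0))\ge2$. If $U_0$ is light, then $r_{U_0}\notin R\setminus S$, because this vertex has positive demand. Using $\lambda\ge\mu_{U_0}/2$, we obtain
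$$z(T'(U_0))\ge\mu_{U_0}x(E[U_0])+\lambda x(\delta'(U_0))\ge\frac{\mu_{U_0}}2\,y(U_0)\ge2.\qquad\square$$

In particular, the edge cover required in Step 4 exists.

**Lemma 4** *If ROUND($\varepsilon$) outputs (5), then every $(b,c)$-EDS satisfies (5). Otherwise it outputs a $(b,c)$-EDS of cost at most $\rho\,w^Tx$.*

*Proof* Let $\tau_q$ be the minimum $q$-weight of a vertex cover of $H$. The graph of Step 2 has a vertex cover of size $\tau_q$, so $q(S)\le(2-\varepsilon)\tau_q$. For any $(b,c)$-EDS $x'$, the set $\{v\in R\mid x'(\delta'(v))\ge1\}$ covers $H$ by (4). The left side of (5) is therefore at least the integer $\tau_q$, and (5) is valid.

Now suppose that Step 4 is reached. We first show that $\bar x$ is feasible. Let $uv\in E$ and $k=b'(uv)$. If $k\le0$, the edges of $E_s$ already meet the demand of $uv$. If $k\ge1$, it suffices to find an end of $uv$ whose $d$-value is at least $k$. By (4), $y(u)+y(v)\ge k$.

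- If neither end lies in $R\setminus S$, then one end has $y$-value at least $k/2\ge k\theta$.
- If, say, $u\in R\setminus S$, then $v\notin R\setminus S$ because $S$ covers $H$. Moreover, $y(v)\ge k-(1-\theta)\ge k\theta$.

In both cases the end we found has $d$-value at least $k$.

Next we bound $p(S)$. Suppose $p(R)>0$, and put $Z=\sum_{v\in R}p(v)y(v)$. We have $P\theta\le Z$ and $y(R)\le\frac n3(1-\theta)\le\frac{n\theta}2$. We also have $p(v)\le\frac PMq(v)\le p(v)+\frac PM$ for $v\in R$. Since $x$ satisfies (5),
$$p(S)\le(2-\varepsilon)\Bigl(Z+\frac PMy(R)\Bigr)\le(2-\varepsilon)\Bigl(1+\frac\varepsilon{20}\Bigr)Z\le(2-0.9\varepsilon)Z.$$
For every light set $U$,
$$p(r_U)y(r_U)=\Bigl(\frac43-\lambda y(r_U)\Bigr)W(U)\le\frac{W(U)}{12}.$$
By the first inequality of (3), it follows that
$$p(S)\le(\rho-\lambda)\sum_{U:\,r_U\in R}W(U).$$
This bound is trivial when $p(R)=0$.

If $r_U\notin R$, then $y(r_U)>1-\theta$, and the second inequality of (3) gives $p(r_U)\le(\rho-\lambda)W(U)$. Finally, $c\le\lambda x$ on $E_s$, and by Lemma 3 the edge cover costs no more than $z$. Hence
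$$w^T\bar x\le\lambda w^Tx+p(S)+\sum_{U:\,r_U\notin R}p(r_U)\le\lambda w^Tx+(\rho-\lambda)\sum_UW(U)\le\rho\,w^Tx,$$
where the last step uses the disjointness of the light sets. □

**Theorem 1** *Let $\varepsilon\in(0,1]$ be rational. Suppose that vertex cover can be approximated within $2-\varepsilon$ in polynomial time on graphs with at most $4n^2/\varepsilon$ vertices. Then the $(b,c)$-EDS problem on $n$-vertex graphs can be approximated within $8/3-\varepsilon/32$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof* Scale $w$ so that it is integral. For an integer $B$, let $K_B$ be the set of points of $\mathrm{EDS}(G,b,c)$ that satisfy $w^Tx\le B$ and all inequalities with the following two properties:

- they are valid for all $(b,c)$-EDSs;
- their coefficients and right side are integers between 0 and $n(M+1)$.

Every inequality returned by ROUND($\varepsilon$) has these properties. The polytope $K_B$ is described by inequalities of polynomial encoding length, and it is nonempty if $B\ge\mathrm{OPT}$.

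Run the ellipsoid method on $K_B$. At each query point, first check (a), (b) and $w^Tx\le B$. If they hold, call ROUND($\varepsilon$). By Lemma 4, it returns either a separating inequality or a solution of cost at most $\rho B$, and in the second case we stop. At a point of $K_B$ it must return a solution. So in polynomial time we either obtain a solution of cost at most $\rho B$ or conclude that $B<\mathrm{OPT}$.

Now use binary search, maintaining an integer $B_0<\mathrm{OPT}$ and an integer $B_1$ for which a solution of cost at most $\rho B_1$ is known. Initially $B_0=-1$ and $B_1=w^Tc$. At the end, $B_1=B_0+1\le\mathrm{OPT}$. □

If $\mathcal A$ is randomized, we repeat each call and keep the smallest cover, so that all of the polynomially many calls succeed with high probability. Karakostas [10] gives a randomized polynomial time algorithm for vertex cover with factor $2-\Theta(1/\sqrt{\log m})$ on $m$-vertex graphs. We can therefore take $\varepsilon=\Theta(1/\sqrt{\log n})$.

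**Corollary 1** *There is a randomized polynomial time algorithm that, with high probability, approximates the $(b,c)$-EDS problem within $8/3-\Omega(1/\sqrt{\log n})$.*

## 5 An approximation algorithm for large demands

The algorithm above, like that of [1], meets the demand of an edge at just one of its ends. For large demands it is better to use both ends. We do so through the following rounding lemma.

**Lemma 5** *Given $z,w\in\mathbb Q_+^E$, one can find in polynomial time an integer vector $\bar x$ with $\lfloor z\rfloor\le\bar x\le\lceil z\rceil$, $w^T\bar x\le w^Tz$, and*
$$\bar x(\delta(e))>z(\delta(e))-3\qquad\text{for all }e\in E.$$

*Proof* After subtracting $\lfloor z\rfloor$, we may assume $0\le z(e)<1$ for all $e$. Let $G_0$ be the spanning subgraph formed by the edges with $z(e)>0$, each with capacity 1. We set $\bar x=0$ on all other edges. Let $d(v)=\lfloor z(\delta(v))\rfloor$ and $\alpha(v)=z(\delta(v))-d(v)$. For an odd pair of $G_0$, with cuts taken in $G_0$, formula (2) becomes
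$$s(U,F)=\alpha(U)+z(\delta(U)\setminus F)+\sum_{e\in F}(1-z(e)).$$

Some of these values may be smaller than 1. To repair this, form $G^+$ from $G_0$ by attaching to each $v\in V$ a pendant edge $vv'$ of capacity 1 and cost 0, where $d(v')=0$. Give this edge a value $t(v)\in[0,1]$. We claim that $(z,t)\in\mathrm{EC}(G^+,d,1)$ if and only if
$$s(U,F)+2t(U)\ge1\qquad\text{for all odd pairs }(U,F)\text{ of }G_0.\tag{6}$$

Conditions (c) and (d) clearly hold. The left side of (6) is the value of (2) for the same pair in $G^+$, so (6) is necessary. Conversely, assume (6), and let $(U^+,F)$ be an odd pair of $G^+$. If $F$ contains a pendant edge $vv'$, this edge contributes $1-t(v)$ to (2), and its end in $U^+$ contributes at least $t(v)$. Otherwise $(U,F)$ with $U=U^+\cap V$ is an odd pair of $G_0$. For each $v\in U$, either $v'\in U^+$ or $vv'$ leaves $U^+$, so (2) is at least $s(U,F)+2t(U)$. In both cases (2) is at least 1, and the claim follows.

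We choose $t$ greedily. Start with $t\equiv1/2$, which satisfies (6) because $U\neq\emptyset$ in every odd pair. Process the vertices in order of nonincreasing $\alpha$, and lower each $t(v)$ to the smallest nonnegative value that preserves (6). Each step optimizes over the intersection of a line with $\mathrm{EC}(G^+,d,1)$. If $Q$ is a common denominator of the entries of $z$, all values $2t(v)$ remain multiples of $1/Q$. Hence the procedure takes polynomial time.

Suppose that $t(v)>0$ after $v$ is processed. Then (6) is tight at that moment for some pair $(U_v,F_v)$ with $v\in U_v$. The set $U_v$ contains no unprocessed vertex, since such a vertex would add 1 to the left side. So the pair stays tight, and $\alpha(u)\ge\alpha(v)$ for all $u\in U_v$. Moreover, $s(U_v,F_v)<1$, and so $|U_v|\ge3$ by Lemma 1.

Write the final vector $(z,t)$ as a convex combination of vertices of $\mathrm{EC}(G^+,d,1)$. Let $(\bar x,\bar t)$ be a cheapest vertex with a positive coefficient. It is a 0/1 vector, $w^T\bar x\le w^Tz$, and every inequality that is tight at $(z,t)$ is tight at $(\bar x,\bar t)$.

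Call $v$ *short* if $\bar t(v)=1$. A short vertex has $t(v)>0$, so the quantity (2) for $(U_v,F_v)$ in $G^+$ equals 1 at $(\bar x,\bar t)$. The edge $vv'$, which leaves $U_v$ and is not in $F_v$, already contributes 1. All other terms therefore vanish. Consequently, $v$ is the only short vertex in $U_v$, and $\bar x=0$ on $\delta(U_v)\setminus F_v$.

Fix $e=uv\in E$, and let $g=\max\{0,\bar x(e)-z(e)\}<1$. By (1) and (d) in $G^+$,
$$z(\delta(e))-\bar x(\delta(e))\le\alpha(u)+\alpha(v)+\bar t(u)+\bar t(v)+g.\tag{7}$$
If $u$ is short and $v\notin U_u$, then
$$3\alpha(u)+g\le s(U_u,F_u)<1.\tag{8}$$
Indeed, $\alpha(U_u)\ge3\alpha(u)$, and if $g>0$, then $\bar x(e)=1$, so that $e\in F_u$ and $g=1-z(e)$.

It remains to show that the right side of (7) is less than 3. Up to symmetry there are four cases.

1. Neither end is short. Each of $\alpha(u)$, $\alpha(v)$ and $g$ is less than 1.
2. Only $u$ is short, and $v\in U_u$. Then $\alpha(u)+\alpha(v)\le s(U_u,F_u)<1$ and $g<1$.
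3. Only $u$ is short, and $v\notin U_u$. Then $\alpha(u)+g<1$ by (8), and $\alpha(v)<1$.
4. Both ends are short. Then $v\notin U_u$ and $u\notin U_v$, so (8) applies to both ends. It gives $\alpha(u)+\alpha(v)+g<\frac23(1-g)+g\le1$. □

**Theorem 2** *Let $\beta\ge1$. For instances of the $b$-EDS problem in which every nonzero demand is at least $\beta$, one can find in polynomial time a solution of cost at most $1+2/\beta$ times the minimum cost over $\mathrm{EDS}(G,b,+\infty)$.*

*Proof* Let $x^*$ be an optimal fractional solution, and apply Lemma 5 to $z=(1+2/\beta)x^*$. If $b(e)>0$, then $z(\delta(e))\ge b(e)+2$. Hence the integer $\bar x(\delta(e))$ exceeds $b(e)-1$. □

With capacities, we can apply Lemma 5 to $x^*$ itself. The result costs at most OPT, respects all capacities, and misses each demand by at most 2.

## 6 Hardness

The construction in [1] replaces each vertex of a vertex cover instance by a triangle. A fractional solution may pay $3/4$ per triangle, but the integral optimum is exactly twice the size of a minimum vertex cover. As a reduction between the integral problems, it therefore transfers only the factor 2. We arrange the triangles so that an *integral* solution pays about $3/4$ per triangle whenever the given graph has an independent set with about half of its vertices.

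For an odd integer $k\ge1$, put
$$\kappa=\left\lceil\frac{3(k+1)}4\right\rceil,\qquad\rho_k=\frac{4\kappa}{3k}.$$
Then $\rho_1=8/3$ and $\rho_k\ge1+1/k$. For $k\equiv1\pmod4$ we have $\rho_k=1+5/(3k)$.

**Theorem 3** *Let $k\geq 1$ be odd and let $0<\gamma<1$. Suppose that the $b$-EDS problem with demands in $\{0,k\}$ and costs in $\{1,2\}$ has a polynomial time $(1-\gamma)\rho_k$-approximation algorithm. Then vertex cover has a polynomial time $(2-4\gamma/5)$-approximation algorithm. In particular, for $k=1$, the factor $8/3-\varepsilon$ yields the factor $2-3\varepsilon/10$.*

*Proof* By the theorem of Nemhauser and Trotter [13], it suffices to approximate vertex cover on graphs $\Gamma=(N,A)$ for which the constant vector $1/2$ is an optimal fractional vertex cover. By LP duality, such a graph has a fractional perfect matching, which defines a doubly stochastic matrix supported on $A$. Using bipartite matching, we can therefore find a permutation $\pi$ of $N$ such that $l$ and $\pi(l)$ are adjacent for all $l\in N$. Let $m=|N|\geq 1$, and let $\tau m$ be the minimum size of a vertex cover of $\Gamma$. Then $1/2\le\tau\le1$.

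We construct a graph $G$ on the vertex set $\{1,2,3\}\times N^3$. Since $\pi$ is a permutation, the $m^3$ sets
$$\Delta(i,j,l)=\{(1,i,j,l),\ (2,i,j,l),\ (3,i,j,\pi(l))\},\qquad i,j,l\in N,$$
partition the vertices. Each of them is made a triangle whose edges have demand 0 and cost 1. In addition, $G$ has a set $D$ of edges of demand $k$ and cost 2. The edges of $D$ join

- $(1,i,j,l)$ to $(1,i',j,l)$ whenever $ii'\in A$;
- $(h,i,j,l)$ to $(h,i,j',l')$ whenever $h\in\{2,3\}$, $jj'\in A$ and $ll'\in A$.

Thus $D$ forms $m^2$ copies of $\Gamma$ and $2m$ copies of the tensor product $\Gamma\times\Gamma$, all pairwise vertex-disjoint. We will prove two claims.

(i) $\mathrm{OPT}\le k\,\tau(1+\tau)\,m^3$.

(ii) From any feasible solution $\bar x$, one can find in polynomial time an independent set of $\Gamma$ whose size $a$ satisfies $w^T\bar x\ge\kappa\bigl(1-\frac{5a}{2m}\bigr)m^3$.

Apply (ii) to the output of the assumed algorithm. Together with (i), this gives
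$$1-\frac{5a}{2m}\le\frac43(1-\gamma)\,\tau(1+\tau).$$
The complement of the independent set is a vertex cover, and its approximation factor is
$$\frac{m-a}{\tau m}\le\frac3{5\tau}+\frac8{15}(1-\gamma)(1+\tau).$$
On $[1/2,1]$, the derivative of the right side with respect to $\tau$ is at most $-\frac35+\frac8{15}<0$. Its maximum is therefore attained at $\tau=1/2$, where it equals $2-4\gamma/5$. This proves the theorem, given the claims.

*Proof of Claim (i):* Let $I$ be an independent set of $\Gamma$ of size $(1-\tau)m$. Define a set $J$ of vertices of $G$ as follows. A vertex $(1,i,j,l)$ belongs to $J$ if $i\in I$. For $h\in\{2,3\}$, a vertex $(h,i,j,l)$ belongs to $J$ if either $i\in I$ and $j\in I$, or $i\notin I$ and $l\in I$.

No edge of $D$ has both ends in $J$. This is immediate for $h=1$. For $h\in\{2,3\}$, the two ends have the same $i$, so both are tested in the same coordinate, and they are adjacent in $\Gamma$ in that coordinate.

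In each triangle, choose as few edges as possible to touch all vertices outside $J$. The events $l\in I$ and $\pi(l)\in I$ exclude each other, so the triangles $\Delta(i,j,l)$ fall into four classes.

| Class | Fraction of the triangles | Vertices outside $J$ | Edges chosen |
|---|---|---|---|
| $i\in I$, $j\in I$ | $(1-\tau)^2$ | 0 | 0 |
| $i\in I$, $j\notin I$ | $\tau(1-\tau)$ | 2 | 1 |
| $i\notin I$, one of $l,\pi(l)$ in $I$ | $2\tau(1-\tau)$ | 2 | 1 |
| $i\notin I$, neither of $l,\pi(l)$ in $I$ | $\tau(2\tau-1)$ | 3 | 2 |

The number of chosen edges is $\bigl(3\tau(1-\tau)+2\tau(2\tau-1)\bigr)m^3=\tau(1+\tau)m^3$. They dominate every edge of $D$, so $k$ copies of each form a feasible solution.

*Proof of Claim (ii):* Replace each purchased copy of an edge $uv\in D$ by one triangle edge at $u$ and one at $v$. This preserves cost and feasibility, so we may assume that $\bar x$ uses only triangle edges. Let $L$ be the set of vertices $v$ with $\bar x(\delta(v))\le(k-1)/2$. No edge of $D$ has both ends in $L$.

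Since $k$ is odd, every vertex outside $L$ has $\bar x(\delta(v))\ge(k+1)/2$. A triangle that avoids $L$ therefore costs at least $\kappa$. A triangle with one vertex in $L$ costs at least $(k+1)/2\ge\kappa/2$. Hence every triangle $\Delta$ costs at least $\kappa(1-|\Delta\cap L|/2)$, the bound being trivial when $|\Delta\cap L|\ge2$. Summing over the triangles gives
$$w^T\bar x\ge\kappa\,(m^3-|L|/2).\tag{9}$$

We now extract independent sets of $\Gamma$ from $L$. Each of the $m^2$ copies of $\Gamma$ gives one directly. In a copy of $\Gamma\times\Gamma$, the set $L$ induces an independent set $X\subseteq N^2$, which we split as Zhu [19] does. Let
$$X_2=\{(j,l)\in X\mid (j',l)\in X\text{ for some }j'\text{ with }jj'\in A\},\qquad X_1=X\setminus X_2.$$
For fixed $l$, the set $\{j\mid(j,l)\in X_1\}$ is independent by definition. For fixed $j$, the set $\{l\mid(j,l)\in X_2\}$ is also independent. To see this, suppose $(j,l),(j,l')\in X_2$ with $ll'\in A$. There is some $(j',l)\in X$ with $jj'\in A$, and this vertex is adjacent to $(j,l')$, a contradiction.

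Thus $X$ splits into $2m$ parts, each corresponding to an independent set of $\Gamma$. Altogether, $L$ splits into $m^2+2m\cdot2m=5m^2$ such parts. If $a$ is the size of the largest one, then $|L|\le5am^2$, and (9) gives the claim. □

**Corollary 2** *The $(b,c)$-EDS problem has a polynomial time algorithm with a constant factor below $8/3$ if and only if vertex cover has one with a constant factor below 2.*

*Proof* Combine Theorem 1 with Theorem 3 for $k=1$. □

The preprint [14] proves that, for every fixed $\varepsilon\in(0,1]$, vertex cover on simple unweighted graphs has no polynomial time $(2-\varepsilon)$-approximation algorithm unless P = NP. We apply Theorem 3 with $k=1$, and with the odd member $k$ of $\{\beta,\beta+1\}$.

**Corollary 3** *By the result of [14], the following hold unless P = NP.*

1. *The $b$-EDS problem cannot be approximated in polynomial time within any constant below $8/3$, even with demands in $\{0,1\}$ and costs in $\{1,2\}$.*
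2. *For each fixed integer $\beta\ge1$, the $b$-EDS problem with nonzero demands at least $\beta$ cannot be approximated in polynomial time within any constant below $1+1/(\beta+1)$. For $\beta\equiv1\pmod4$, the bound improves to $1+5/(3\beta)$.*

If [11] is used in place of [14], the same statements follow under the Unique Games Conjecture.

## 7 Some related problems

### 7.1 Unit costs or large demands with capacities

In the construction for $k=1$, give capacity 0 to the edges of $D$ and capacity 1 to the triangle edges. Claims (i) and (ii) remain true, and the costs on $D$ no longer matter. So the conclusion of Theorem 3 for $k=1$ also holds for the $(b,c)$-EDS problem with unit costs and with all demands and capacities in $\{0,1\}$. This contrasts with the factor 2 of [2] for unit costs without capacities.

Next, attach to each vertex of this instance a pendant edge of cost 0 and capacity $\beta$. Give demand $2\beta+1$ to the edges of $D$ and demand $\beta$ to all other edges. Once the pendant edges are saturated, which costs nothing, the remaining requirements are the original ones. Hence the barrier $8/3$ persists with capacities even when all demands are at least $\beta$. In this sense the absence of capacities is essential in Theorem 2.

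### 7.2 Partial edge domination

Parekh [16] gave an $8/3$-approximation algorithm for the generalized partial EDS problem, in which undominated edges incur penalties whose total is bounded. Demands in $\{0,1\}$ are the special case with penalties in $\{0,1\}$ and bound 0. By Corollary 3, and subject to the same assumptions, his constant is optimal as well.

## 8 Conclusion

We showed that beating $8/3$ by a constant for the $(b,c)$-EDS problem is equivalent to beating 2 by a constant for vertex cover, with a linear relation between the savings in each direction. This gives the randomized factor $8/3-\Omega(1/\sqrt{\log n})$. Together with [14], it shows that $8/3$ is the best constant unless P = NP. Under the same assumptions, the threshold for instances without capacities and with nonzero demands at least $\beta\ge2$ lies between $1+1/(\beta+1)$ and $1+2/\beta$. Its exact value remains open.
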